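\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\talg}{\tilde{\mathcal{A}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Machine Unlearning Utility for Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regehr, Kamath and Lowy showed that, for worst-case bounded data, $(\eps,\delta)$-unlearning cannot improve on the rate of retraining until $\eps$ exceeds the dimension $d$. We ask what happens when the data follow a known model, and answer the question for Gaussian mean estimation. With $n$ samples, up to $m\le n/2$ adversarial deletions, $d\ge2$ and $\delta\le1/2$, the minimax squared error is, up to universal constants,
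\[
\frac dn+\Big(\frac mn\Big)^2\left(\frac{e^{-2\eps/d}}{\min\{1+\eps,d\}}+\frac{e^{-2\eps/(d+2)}}{\log(e+m^2/(nd))}\right).
\]
The gain over retraining therefore starts at constant $\eps$ in every dimension. In high dimension the unlearning penalty first falls like $1/\eps$, then rests on a logarithmic plateau, and finally decays exponentially. For $\eps\le d$, optimal unlearning can beat both retraining and group differential privacy by an unbounded factor. Before the plateau we also find the exact asymptotic risk, $(1-\delta)\log^2\!\big(\frac n{n-m}\big)/\big(d(e^{2\eps/d}-1)\big)$, by proving a form of Sudakov's inequality with a sharp exponent.
\end{abstract}

\section{Introduction}

Machine unlearning~\cite{CY15,GGHM20,SAKS21} lets people withdraw their records from a trained model: the model released afterwards must be hard to tell from one that never saw those records. The people who withdraw need not be a random sample, so the remaining data may be biased. An approximate guarantee allows the unlearner to keep a little information about the deleted records, which it can use to correct this bias.

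Regehr, Kamath and Lowy~\cite{RKL26} determined how much this helps for smooth strongly convex losses, up to the condition number. Their basic case is estimating the mean of an arbitrary distribution on the unit ball of $\R^d$. With $n$ samples and $m$ deletions, the optimal squared error is of order
\begin{equation}\label{eq:ball}
\frac1n+\Big(\frac mn\Big)^2e^{-2\eps/(d+2)}.
\end{equation}

Two baselines attain \eqref{eq:ball} between them. \emph{Retraining} attains it for $\eps\le d+2$. For larger $\eps$, we observe in Appendix~\ref{app:passive} that a \emph{passive} algorithm attains it, by adding differentially private noise during training and ignoring every request. On the unit ball, then, approximate unlearning offers no better rate than the better of these baselines.

The lower bound in \eqref{eq:ball} uses distributions whose mean is carried entirely by the deleted points. The retained data say nothing about its direction, and naming a direction takes about $d$ bits. Under a statistical model the adversary has less freedom, because the retained points must extend to a typical sample from the model. This raises the following question.

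\begin{center}
\fbox{\parbox{0.8\linewidth}{\textbf{Question.} Does the threshold $\eps\approx d$ persist when the model is well specified? In particular, what is the minimax risk of $(\eps,\delta)$-unlearning for the mean of a Gaussian?}}
\end{center}

\paragraph{Our contributions.}
We show that the threshold disappears, and we determine the risk. Write
\[
\eta:=\frac mn,\qquad \omega:=\log\frac1{1-\eta},\qquad \Lambda:=\log\Big(e+\frac{m^2}{nd}\Big),
\]
and let $R(\eps,\delta)$ be the minimax squared error for data from $N(\theta,I_d)$, under the unlearning and utility definitions of~\cite{RKL26}. Our results, Theorems~\ref{thm:upper} and~\ref{thm:lower}, give the following.

\begin{enumerate}
\item \textbf{The minimax rate.} For all $d\ge2$, $m\le n/2$, $\eps\ge0$ and $\delta\le1/2$,
\begin{equation}\label{eq:rate}
R(\eps,\delta)\asymp \mathcal R:=\frac dn+\eta^2\left(\frac{e^{-2\eps/d}}{\min\{1+\eps,d\}}+\frac{e^{-2\eps/(d+2)}}{\Lambda}\right).
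\end{equation}
For $1\le\eps\le d$ this is $d/n+\eta^2/\min\{\eps,\Lambda\}$. If a constant fraction of the data may be deleted, consistent estimation is possible exactly when $n/d\to\infty$ and $\eps\to\infty$, however slowly. On the unit ball it requires $\eps/d\to\infty$.

\item \textbf{The exact constant.} Fix $\delta\in[0,1)$ and let $d,\eps\to\infty$ with $\eps\le\Lambda/2$ and $\eps=o(d^2)$. Then
\begin{equation}\label{eq:sharp}
R(\eps,\delta)=(1-\delta+o(1))\,\Psi,\qquad \Psi:=\frac{\omega^2}{d\,(e^{2\eps/d}-1)}.
\end{equation}
For $\eps=o(d)$ we have $\Psi\sim\omega^2/(2\eps)$. On the plateau, where $\Lambda\to\infty$ and $\Lambda/2\le\eps=o(d)$, we determine the constant only within a factor of two: the risk is asymptotically between $(1-\delta)\omega^2/(2\Lambda)$ and $(1-\delta)\omega^2/\Lambda$.

\item \textbf{A separation from both baselines.} Every exact unlearner has risk $\Omega(\eta^2)$. So does every passive $\eps$-unlearner when $\eps\le d$ (Proposition~\ref{prop:passive}). For example, if $n=d^2$, $m=\lfloor n/10\rfloor$ and $\eps=\log d$, both baselines have risk $\Omega(1)$, while the optimal risk is $\Theta(1/\log d)$.
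\end{enumerate}

Table~\ref{tab} summarizes the comparison. Our results concern statistical accuracy, and our algorithm is not computationally efficient.

\begin{table}[t]
\centering
\caption{The unlearning penalty, which is added to the sampling error, for $1\le\eps\le d$ and $\delta=0$.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Unit ball~\cite{RKL26} & Gaussian (this paper)\\
\midrule
Best exact unlearner (retraining) & $\Theta(\eta^2)$ & $\Theta(\eta^2)$\\
Best passive unlearner (e.g.\ group privacy) & $\Omega(\eta^2)$ & $\Omega(\eta^2)$\\
Best $\eps$-unlearner & $\Theta(\eta^2)$ & $\Theta(\eta^2/\min\{\eps,\Lambda\})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques.}
Call a mean \emph{plausible} if the retained data could have come from it. In the population limit, the plausible Gaussians share a common part of mass $1-\eta$. We show that their means then have Gaussian width at most $\omega$. They may be $\eta$ apart, but not in many directions at once. By Sudakov's inequality, some distribution puts mass $e^{-\eps}$ within distance about $\omega/\sqrt\eps$ of each of them. This distribution depends only on the retained data, and the unlearner conditions it on landing near the full-data mean.

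A finite sample certifies the width bound only for subsets of about $e^{\Lambda/2}$ means. A compression argument shows that this suffices for $\eps\le\Lambda/2$, and a lower bound shows that the resulting plateau is unavoidable.

Two works outside unlearning are close to ours. Chen, Compton, Kane and Li~\cite{CCKL25} use Voronoi cells and Sudakov's inequality to trade list size for accuracy when outliers are \emph{added} to a Gaussian sample. Our width argument is a counterpart of theirs for deletions. Verchand, Pensia, Haque and Kuditipudi~\cite{VPHK26}, extending~\cite{MVBWS24}, obtain the logarithm $\Lambda$ when each point is missing with probability at most $\eta$. Our plateau bounds use the same tail phenomenon. Appendix~\ref{app:related} gives further comparisons.

\subsection{Preliminaries}

Throughout, $d\ge2$ and $1\le m\le n/2$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We have $\eta\le\omega\le2\eta$, and
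\begin{equation}\label{eq:Lambda}
\eta^2e^{-\Lambda}\le d/n,\qquad\text{while}\qquad d/n\le2\eta^2e^{-\Lambda}\quad\text{if }\Lambda\ge2.
\end{equation}
Let $B(x,r)$ be the closed Euclidean ball. Let $P_\theta=N(\theta,I_d)$ have density $\phi_\theta$, let $G\sim P_0$, and let $\bar\Phi$ be the standard normal tail. A dataset $Z$ is a sequence of points, with mean $\bar Z$ and empirical distribution $\hat P_Z$. A request $U\subseteq Z$ is \emph{admissible} if $|Z|\le n$ and $|Z\setminus U|\ge n-m$.

\paragraph{Approximate unlearning.}
Write $X\approx_{\eps,\delta}Y$ if $\Pr(X\in E)\le e^\eps\Pr(Y\in E)+\delta$ for all events $E$, and likewise with $X$ and $Y$ exchanged. As in~\cite{RKL26}, the unlearner $\talg$ sees both $U$ and $Z$.

\begin{definition}[\cite{SAKS21,RKL26}]
$\talg$ satisfies $(\eps,\delta)$-unlearning if $\talg(U,Z)\approx_{\eps,\delta}\talg(\emptyset,Z\setminus U)$ for every admissible request. When $\delta=0$ we speak of $\eps$-unlearning.
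\end{definition}

The definition in~\cite{RKL26} asks for this only when $|Z|=n$, and our lower bounds use only that case.

\begin{definition}[\cite{RKL26}]
The risk of $\talg$ is the supremum of $\E_{Z\sim P_\theta^N}\|\talg(U(Z),Z)-\theta\|^2$ over $\theta\in\R^d$, sizes $n-m\le N\le n$, and admissible request rules $U(\cdot)$. The infimum of the risk over $(\eps,\delta)$-unlearners is $R(\eps,\delta)$.
\end{definition}

This is twice the excess population risk for the loss $\frac12\|x-z\|^2$. By averaging, randomized request rules do not increase it.

\paragraph{Overlap and width.}
For a nonempty compact $V\subset\R^d$, define
\[
\ov(V):=\int\min_{v\in V}\phi_v(z)\,dz,\qquad w(V):=\E\max_{v\in V}\ip vG.
\]
Both our upper and lower bounds use the following relation.

\begin{lemma}\label{lem:overlap}
If $V\subseteq B(0,\rho)$, then $e^{-w(V)-\rho^2/2}\le\ov(V)\le e^{-w(V)}$.
\end{lemma}

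\begin{proof}
For $t\ge0$ let $F(t):=\ov(tV)=\E\exp\big(\min_v\{t\ip vG-t^2\|v\|^2/2\}\big)$. Jensen's inequality at $t=1$ gives the lower bound. The function $(z,t)\mapsto\min_v\phi_0(z-tv)$ is log-concave. Marginals of log-concave functions are log-concave~\cite{Pre73}, so $F$ is log-concave. Now $F(0)=1$, and dominated convergence gives $F'(0+)=\E\min_v\ip vG=-w(V)$. Hence $\log F(1)\le-w(V)$.
\end{proof}

\section{Upper Bounds for $\eps$-Unlearning}

This section proves the upper bounds in \eqref{eq:rate} and \eqref{eq:sharp}. Let $\Lambda_0$ be a large universal constant. If $\Lambda<\Lambda_0$, then $\eta^2\lesssim d/n$ and retraining will suffice. The algorithm below is for $\Lambda\ge\Lambda_0$.

\paragraph{Our algorithm.}
We build three objects from the retained data $S=Z\setminus U$.

The first is a standard robust center. For a unit vector $u$, let $\operatorname{med}_S(u)$ be the lower median of $(\ip zu)_{z\in S}$. Let $\mu_S$ be the least-norm minimizer of $\mu\mapsto\sup_u|\ip\mu u-\operatorname{med}_S(u)|$. Put $B_S:=B(\mu_S,C_0\eta)$, for a large universal constant $C_0$.

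The second is the plausible set. Put
\[
K:=\lfloor e^{\Lambda/2}/\Lambda^3\rfloor,\qquad \xi:=\eta/\Lambda,\qquad \omega':=-\log(1-\eta-2\xi)=(1+O(1/\Lambda))\,\omega.
\]
Let $\cP$ be the class of intersections of at most $K$ open or closed halfspaces. Fix a lattice $\Gamma$ so fine that every $\theta$ has a point $\theta^\circ\in\Gamma$ within distance $\min\{\xi/(4K),n^{-1/2}\}$. Define
\[
T_S:=\Big\{t\in\Gamma:\ \frac{|S\cap A|}n\le(1+\xi)P_t(A)+\frac\xi K\ \text{ for all }A\in\cP\Big\}.
\]
We will see that $T_S$ is finite.

The third is a \emph{cover} of $T_S$. It consists of a distribution $Q_S$, a weight $p_S\in(0,1]$ and a radius $\tau_S$, all determined by $T_S$, such that
\begin{equation}\label{eq:cover}
p_S\,Q_S(B(t,\tau_S))\ge e^{-\eps}\qquad\text{for every }t\in T_S.
\end{equation}
We choose the cover in the proof of Theorem~\ref{thm:upper}. As in the core-swap algorithm of~\cite{RKL26}, the run with an empty request reserves a little mass for the outputs that a real request might need.

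\begin{algorithm}[h]
\caption{Cover-conditioning $\eps$-unlearning}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $Z$; admissible request $U$
\STATE Set $S\gets Z\setminus U$. If $T_S=\emptyset$, return $\mu_S$.
\STATE Let $D_S$ be the law that equals $\bar S$ with probability $1-p_S$ and follows $Q_S$ with probability $p_S$.
\IF{$U=\emptyset$}
\STATE Draw $W\sim D_S$.
\ELSE
\STATE Let $\hat t$ be a point of $T_S$ nearest to $\bar Z$.
\STATE With probability $e^{-\eps}$ draw $W\sim D_S$. Otherwise draw $W$ from $D_S$ conditioned on $B(\hat t,\tau_S)$.
\ENDIF
\RETURN the projection of $W$ onto $B_S$
\end{algorithmic}
\end{algorithm}

\paragraph{Guarantees of Algorithm~\ref{alg}.}
With suitable covers, the algorithm gives the following bounds.

\begin{theorem}[Main upper bound]\label{thm:upper}\leavevmode
\begin{enumerate}
\item[(a)] For every $\eps\ge0$, $R(\eps,0)\lesssim\mathcal R$.
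\item[(b)] Fix $\delta\in[0,1)$. If $d,\eps\to\infty$ with $\eps\le\Lambda/2$ and $\eps=o(d^2)$, then $R(\eps,\delta)\le(1-\delta+o(1))\Psi$.
\end{enumerate}
\end{theorem}

Since $R$ is nonincreasing in $\eps$, part (b) at $\eps=\Lambda/2$ also gives the plateau bound stated in the introduction.

The proof has three steps. Proposition~\ref{prop:cert} verifies unlearning. Proposition~\ref{prop:plaus} shows that $T_S$ nearly contains $\theta$ and that its small subsets have small width. Proposition~\ref{prop:cover} turns the width bound into a cover.

\begin{proposition}\label{prop:cert}
With any cover satisfying \eqref{eq:cover}, Algorithm~\ref{alg} satisfies $\eps$-unlearning.
\end{proposition}

\begin{proof}
We may assume $U\ne\emptyset$ and $T_S\ne\emptyset$. By \eqref{eq:cover}, $D_S(B(\hat t,\tau_S))\ge e^{-\eps}$. So the density of $W$ with respect to $D_S$ lies between $e^{-\eps}$ and $e^{-\eps}+(1-e^{-\eps})e^\eps\le e^\eps$. The run $\talg(\emptyset,S)$ draws from $D_S$, and both runs apply the same projection.
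\end{proof}

In the next two statements, $Z\sim P_\theta^N$ with $n-m\le N\le n$.

\begin{lemma}[Robust center]\label{lem:center}
Let $H$ be the supremum of $|\hat P_Z(A)-P_\theta(A)|$ over halfspaces $A$. Let $E_Z$ be the maximum of $\|\mu_S-\theta\|$ over $S\subseteq Z$ with $|S|\ge n-m$. If $H\le1/8$, then $E_Z\lesssim\eta+H$. Moreover, $(\E E_Z^4)^{1/2}\lesssim\eta^2+d/n$.
\end{lemma}

\begin{proof}
Let $Y:=\max_S\sup_u|\operatorname{med}_S(u)-\ip\theta u|$, so that $E_Z\le2Y$. Each closed side of a median hyperplane contains at least a fraction $(1-\eta)/2\ge1/4$ of $Z$. Considering the side away from $\theta$ gives
\[
\bar\Phi(Y)\ge\tfrac12-\tfrac\eta2-H\qquad\text{and}\qquad Y\le2\|X\|_{\rm op}/\sqrt N,
\]
where $X$ has rows $z_i-\theta$. If $H\le1/8$, then $\eta/2+H\le3/8$, so the first inequality gives $Y\lesssim\eta+H$.

The VC inequality and the Gaussian operator norm bound~\cite{Ver18} give $\E H^8\lesssim(d/n)^4$ and $\E\|X\|_{\rm op}^8\lesssim(n+d)^4$. For $d\ge n$ the latter proves the moment bound. For $d<n$, Cauchy--Schwarz and Markov's inequality give $\E[Y^4;H>1/8]\lesssim(d/n)^2$, while $\E[Y^4;H\le1/8]\lesssim\eta^4+(d/n)^2$.
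\end{proof}

\begin{proposition}[The plausible set]\label{prop:plaus}
Let $\Lambda\ge\Lambda_0$.
\begin{enumerate}
\item[(i)] For every dataset $S$ with $|S|\ge n-m$, each nonempty $V\subseteq T_S$ with $|V|\le K$ has $w(V)\le\omega'$. In particular, $\diam T_S\le\sqrt{2\pi}\,\omega'$.
\end{enumerate}
There is an event $\cG$ of probability at least $1-e^{-2\Lambda}$ on which the following also hold.
\begin{enumerate}
\item[(ii)] For every $S\subseteq Z$ with $|S|\ge n-m$, we have $\theta^\circ\in T_S$ and $\theta\in B_S$.
\item[(iii)] $\diam T_Z\le r_1:=C_1\eta/\sqrt\Lambda$, for a universal constant $C_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Partition $\R^d$ into cells $A_v$, $v\in V$, according to which density $\phi_v$ is smallest, breaking ties in a fixed order. Each cell lies in $\cP$. Summing the constraint for $v$ on $A_v$ gives
\[
1-\eta\le|S|/n\le(1+\xi)\ov(V)+\xi\le\ov(V)+2\xi.
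\]
Lemma~\ref{lem:overlap} yields $w(V)\le\omega'$. For the diameter, use $w(\{t,t'\})=\|t-t'\|/\sqrt{2\pi}$.

Next, let $\cG$ be the event that
\[
|\hat P_Z(A)-P_\theta(A)|\le\xi\Big(P_\theta(A)+\frac1{2K}\Big)\qquad\text{for all }A\in\cP.
\]
We use the following theorem of Li, Long and Srinivasan~\cite{LLS01}. For a class of VC dimension $v$ and $a,\nu,\beta\in(0,1/2]$, a sample of size at least $C(v\log(1/\nu)+\log(1/\beta))/(a^2\nu)$ satisfies $|\hat P(A)-P(A)|\le a(\hat P(A)+P(A)+\nu)$ for all $A$ in the class, with probability at least $1-\beta$. With $a=\xi/4$ and $\nu=1/K$, this conclusion implies $\cG$. The class $\cP$ has $v\lesssim dK\log K$~\cite{BEHW89}. For $\beta=e^{-2\Lambda}$, the required sample size is therefore of order at most
\[
\frac K{\xi^2}\big(dK\log^2K+\Lambda\big)\lesssim\frac{de^\Lambda}{\eta^2\Lambda^2}\lesssim\frac n{\Lambda^2},
\]
by \eqref{eq:Lambda}. This is below $N$ when $\Lambda_0$ is large.

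(ii) The total variation distance between $P_\theta$ and $P_{\theta^\circ}$ is at most $\xi/(4K)$. So on $\cG$,
\[
|S\cap A|/n\le\hat P_Z(A)\le(1+\xi)P_\theta(A)+\xi/(2K)\le(1+\xi)P_{\theta^\circ}(A)+\xi/K.
\]
Also $H\le2\xi\le\min\{\eta,1/8\}$ on $\cG$, so Lemma~\ref{lem:center} gives $\theta\in B_S$.

(iii) Let $t\in T_Z$ with $s:=\|t-\theta\|>0$. Choose $x$ with $\bar\Phi(x)=1/K$, so $x\gtrsim\sqrt\Lambda$. The halfspace $A=\{z:\ip{z-\theta}{\theta-t}\ge xs\}$ has $P_\theta(A)=1/K$ and $P_t(A)=\bar\Phi(x+s)\le e^{-xs}/K$. On $\cG$,
\[
(1-\eta)(1-3\xi/2)\le K|Z\cap A|/n\le(1+\xi)e^{-xs}+\xi.
\]
Thus $e^{-xs}\ge1-\eta-4\xi$, which gives $s\lesssim\eta/\sqrt\Lambda$.
\end{proof}

The next lemma is the form of Sudakov's inequality that yields the constant in \eqref{eq:sharp}. The codes of Lemma~\ref{lem:code} show that its exponent is asymptotically sharp.

\begin{lemma}[Fractional Sudakov inequality]\label{lem:sudakov}
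Let $V\subset\R^d$ be finite and nonempty, let $r,\rho>0$, and suppose $w(V)\le\rho\,\E\|G\|$. Put $L:=\frac d2\log(1+\rho^2/r^2)$. There is a measure $\nu$ with
\[
\nu(B(v,r))\ge1\ \text{ for all }v\in V,\qquad \nu(\R^d)\le(2+8\sqrt L)\,e^L.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the convex hull $\mathcal V$ of $V$, and let $\Delta(y):=\|y-\Pi y\|$. The decreasing function $g(t):=r^2(r^2+t^2)^{-d/2-1}$ satisfies
\begin{equation}\label{eq:kernel}
d\int_0^tg(s)s^{d-1}\,ds=\Big(\frac t{\sqrt{r^2+t^2}}\Big)^d.
\end{equation}
Let $\nu$ be the image under $\Pi$ of the measure $g(\Delta(y))\,dy/\Vol(B(0,1))$.

\emph{Mass near $v$.} Fix $v\in V$ and a unit vector $u$. The function $h(s):=\Delta(v+su)$ is convex, with $h(0)=0$ and $h(s)\le s$. Let $s_0\in(0,\infty]$ be the first $s$ at which $s^2-h(s)^2=r^2$. For $s<s_0$, the projection inequality gives $\|\Pi(v+su)-v\|^2\le s^2-h(s)^2<r^2$. By polar coordinates around $v$, it suffices to prove
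\[
J_u:=d\int_0^{s_0}g(h(s))s^{d-1}\,ds\ge1.
\]
If $s_0=\infty$, this follows from $h(s)\le s$ and \eqref{eq:kernel}. Otherwise put $t_0:=h(s_0)$, so $s_0^2=r^2+t_0^2$. Convexity gives $h(s)\le st_0/s_0$ on $[0,s_0]$. If $t_0>0$, a change of variables and \eqref{eq:kernel} give $J_u\ge(s_0/t_0)^d(t_0/s_0)^d=1$. If $t_0=0$, then $J_u=g(0)r^d=1$.

\emph{Total mass.} Urysohn's inequality~\cite{Sch14} states that a convex body whose support function has spherical average $b$ has volume at most $b^d\Vol(B(0,1))$. For $\mathcal V+B(0,t)$ this average is at most $\rho+t$. Writing $g(\Delta)=\int_\Delta^\infty(-g')$, we obtain
\[
\nu(\R^d)\le\int_0^\infty\frac{(d+2)r^2t\,(\rho+t)^d}{(r^2+t^2)^{d/2+2}}\,dt
=\frac{d+2}{\cos^da}\int_0^{\pi/2}\cos^d(\psi-a)\sin\psi\cos\psi\,d\psi,
\]
where $t=r\cot\psi$ and $\rho=r\tan a$. Here $\cos^{-d}a=e^L$ and $\sin^2a\le-\log\cos^2a=2L/d$. For $x=\psi-a$ we have $\sin\psi\cos\psi\le\sin a+|\sin x|\cos x$. Extending the integral to $|x|\le\pi/2$ and using $\cos x\le e^{-x^2/2}$ gives
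\[
\nu(\R^d)\le e^L\Big((d+2)\sqrt{2L/d}\,\sqrt{2\pi/d}+2\Big)\le e^L(8\sqrt L+2).\qedhere
\]
\end{proof}

We cannot apply this lemma to $T_S$ itself, since we control the width only of its small subsets. The next lemma bridges the gap. Its proof combines Maurey's sampling method with a sample compression argument.

\begin{lemma}[From subsets to the whole set]\label{lem:local}
Let $T\subset\R^d$ be finite and nonempty. Let $q\ge1$ and $k\ge3$ be integers, and let $M>0$ satisfy $k>6Mq^2\log k$. Suppose that every sequence of $k$ points of $T$ has at least $k/M$ terms in some ball of radius $r$. Put $r':=r\sqrt{1+2/q}$. Then some distribution $Q$ satisfies $Q(B(t,r'))\ge1/(45Mq)$ for all $t\in T$.
\end{lemma}

\begin{proof}
Let $p:=1/(45Mq)$, and let $\mathcal C$ be the finite set of averages of $q$ points of $T$, with repetition allowed. By the minimax theorem, it suffices to show that every distribution $\pi$ on $T$ has $\pi(B(c,r'))\ge p$ for some $c\in\mathcal C$. Suppose that $\pi$ does not, and draw $X_1,\dots,X_k$ independently from $\pi$.

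Some set $J$ of at least $k/M$ indices has its points in a ball of radius $r$. Draw $j,j_1,\dots,j_q$ independently and uniformly from $J$, and let $c$ be the average of the $X_{j_i}$. Given the sample, $\E\|X_j-c\|^2\le(1+1/q)r^2$. By Markov's inequality, $\|X_j-c\|\le r'$ with probability at least $1/(q+2)\ge1/(3q)$. Put $b:=k/(6Mq)>q$. We have shown that, for every outcome of the sample, some $q$-tuple of indices has its average within $r'$ of at least $2b-q\ge b$ sample points outside the tuple.

For a fixed tuple, the other points are independent of its average. By the Chernoff bound, it has this property with probability at most $(ekp/b)^b=(6e/45)^b\le e^{-b}$. A union bound gives $1\le k^qe^{-b}<1$, a contradiction.
\end{proof}

\begin{proposition}[Covering the plausible set]\label{prop:cover}
There is a universal constant $\ell_0$ with the following property. Let $\ell_0\le\ell\le\Lambda/2$, $|S|\ge n-m$ and $T_S\neq\emptyset$. Then some distribution $Q$ has $Q(B(t,\tau(\ell)))\ge e^{-\ell}$ for all $t\in T_S$, where
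\[
\tau(\ell)^2:=\frac{(1+3/\ell)\,\omega'^2}{(d-1)(e^{2L/d}-1)}\lesssim\frac{\eta^2}\ell,\qquad L:=\ell-8\log\ell.
\]
\end{proposition}

\begin{proof}
Set $k:=\lfloor e^\ell/(2\ell)^3\rfloor\le K$, $q:=\lfloor\ell\rfloor$, $M:=10\ell^{-15/2}e^\ell$ and $\rho:=\omega'/\sqrt{d-1}$. Define $r$ by $L=\frac d2\log(1+\rho^2/r^2)$. Since $\E\|G\|\ge\sqrt{d-1}$, Proposition~\ref{prop:plaus}(i) lets us apply Lemma~\ref{lem:sudakov} to any $k$ points $t_1,\dots,t_k\in T_S$. The resulting measure has mass at most $M$, and $\int|\{i:t_i\in B(c,r)\}|\,d\nu(c)\ge k$. So some ball of radius $r$ contains at least $k/M$ of the points.

For large $\ell_0$ we have $6Mq^2\log k\le60\ell^{-9/2}e^\ell<k$ and $45Mq\le e^\ell$. Lemma~\ref{lem:local} now gives $Q$. The bound $\tau(\ell)^2\lesssim\eta^2/\ell$ follows from $e^{2L/d}-1\ge\ell/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\Lambda<\Lambda_0$, return $\mu_{Z\setminus U}$. This is exact unlearning, with risk $O(d/n)$ by Lemma~\ref{lem:center}. Otherwise use Algorithm~\ref{alg}, which is $\eps$-unlearning by Proposition~\ref{prop:cert}.

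\textbf{Error decomposition.} The output always lies in $B_S$. By Lemma~\ref{lem:center}, Cauchy--Schwarz and \eqref{eq:Lambda}, the complement of $\cG$ contributes $O(\eta^2e^{-\Lambda})=O(d/n)$ to the risk.

On $\cG$ we have $\theta\in B_S$. The projection therefore cannot increase the error, and it caps the error at $2C_0\eta$. Also $\theta^\circ\in T_S$, so $\|\hat t-\theta\|\le2\|\bar Z-\theta\|+n^{-1/2}$. Given $Z$ in $\cG$, the mean squared error is thus at most
\begin{align}
&\big(\tau_S+2\|\bar Z-\theta\|+n^{-1/2}\big)^2+O(\eta^2e^{-\eps})&&\text{if }U\ne\emptyset,\label{eq:true}\\
&\|\bar Z-\theta\|^2+p_Z\min\big\{(2C_0\eta)^2,\ \E_{W\sim Q_Z}\|W-\theta\|^2\big\}&&\text{if }U=\emptyset.\label{eq:dry}
\end{align}
Recall that $\E\|\bar Z-\theta\|^2\le2d/n$.

\textbf{Part (a).} We use a refinement step. Suppose $Q(B(t,r))\ge e^{-\ell}$ for all $t\in T_S$, and let $a\ge0$. Then some $Q'$ has $Q'(B(t,2re^{-a/d}))\ge e^{-\ell-a}$ for all $t\in T_S$. Indeed, if $2e^{-a/d}\ge1$, take $Q'=Q$. Otherwise convolve $Q$ with the uniform law on $B(0,2r)$, and note that $B(t,2re^{-a/d})\subseteq B(c,2r)$ whenever $c\in B(t,r)$.

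If $\diam T_S\le r_1$, refine a point mass in $T_S$, with $\ell=0$, $r=r_1$ and $a=\eps d/(d+2)$. Take $p_S=e^{-2\eps/(d+2)}$. Then \eqref{eq:cover} holds with $\tau_S^2=4r_1^2e^{-2\eps/(d+2)}$.

If $\diam T_S>r_1$, put $\ell=\min\{\eps,d,\Lambda/2\}$. Start from the distribution of Proposition~\ref{prop:cover} if $\ell\ge\ell_0$, and from a point mass in $T_S$ otherwise. Either choice gives mass at least $e^{-\ell}$ at a radius $r$ with $r^2\lesssim\eta^2/(1+\ell)$. Refine with $a=\eps-\ell$ and take $p_S=1$. Since $\ell\le d$, \eqref{eq:cover} holds with $\tau_S^2\lesssim\eta^2e^{-2\eps/d}/(1+\ell)$.

In both cases $\tau_S^2\lesssim\mathcal R$. Also $e^{-\eps}\lesssim e^{-2\eps/d}/\min\{1+\eps,d\}$. This is clear for $d=2$, and for $d\ge3$ it follows from $e^{-\eps/3}\le3/(1+\eps)$. So \eqref{eq:true} contributes $O(\mathcal R)$.

For $U=\emptyset$, Proposition~\ref{prop:plaus}(iii) puts us in the first case, where $Q_Z$ is supported in $B(\theta^\circ,3r_1)$. So \eqref{eq:dry} contributes $O(d/n+r_1^2e^{-2\eps/(d+2)})=O(\mathcal R)$.

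\textbf{Part (b).} Let $\kappa:=\min\{\eps,d\}\to\infty$, so that $\Psi\asymp\eta^2e^{-2\eps/d}/\kappa$. Take $p_S=p:=e^{-2\eps/d}/\kappa^2$, and use Proposition~\ref{prop:cover} with $\ell=\eps-\log(1/p)$. Then \eqref{eq:cover} holds with $\tau_S=\tau(\ell)$. Because $\eps=o(d^2)$,
\[
\eps-L=2\eps/d+2\log\kappa+8\log\ell=o(\kappa).
\]
Consequently
\[
0\le1-\frac{e^{2L/d}-1}{e^{2\eps/d}-1}\le\frac{2(\eps-L)}{d(1-e^{-2\eps/d})}=o(1),
\]
and $\tau_S^2=(1+o(1))\Psi$. The quantities $p\eta^2$, $\eta^2e^{-\eps}$ and $d/n\le2\eta^2e^{-2\eps}$ are all $o(\Psi)$. Hence \eqref{eq:true} contributes at most $(1+o(1))\Psi$, and all other terms contribute $o(\Psi)$.

Finally, modify the algorithm so that, when $U\ne\emptyset$, it returns $\bar Z$ with probability $\delta$. This gives risk at most $(1-\delta+o(1))\Psi$. To check unlearning, let $X$ and $X'$ be the old and new output laws, and let $Y$ be the law of $\talg(\emptyset,S)$. Then $X'(E)\le e^\eps Y(E)+\delta$, and $Y(E)\le(1-\delta)e^\eps X(E)+\delta\le e^\eps X'(E)+\delta$.
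\end{proof}

\section{Lower Bounds for $(\eps,\delta)$-Unlearning}

We now show that no unlearner improves on the rate \eqref{eq:rate} or the constant in \eqref{eq:sharp}.

\begin{theorem}[Main lower bound]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] For every $\eps\ge0$ and $\delta\le1/2$, $R(\eps,\delta)\gtrsim\mathcal R$.
\item[(b)] Fix $\delta\in[0,1)$. If $d,\eps,m\to\infty$ with $\eps=o(d^2)$, then $R(\eps,\delta)\ge(1-\delta-o(1))\Psi$.
\item[(c)] Fix $\delta\in[0,1)$. If $d,\Lambda\to\infty$ with $\eps=o(d)$, then $R(\eps,\delta)\ge(1-\delta-o(1))\,\omega^2/(2\Lambda)$.
\end{enumerate}
\end{theorem}

\paragraph{Lower-bound intuition.}
Following~\cite{RKL26}, we use deletions to bring many distributions to a common one. By Lemma~\ref{lem:overlap}, this can be done exactly for a set of means of small radius and of width just below $\omega$. That gives the second term of $\mathcal R$ and the constant in \eqref{eq:sharp}.

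For the third term we settle for an approximate match. Every mean in a ball of radius about $\eta/\sqrt\Lambda$ can be made to look like zero, except in a far tail. The tail reveals only $O(d)$ nats, which locates a point of a $d$-dimensional ball no better than to a constant fraction of its radius.

The first lemma handles both constructions.

\begin{lemma}[Thinning]\label{lem:thin}
Let $\talg$ satisfy $(\eps,\delta)$-unlearning, let $\theta\sim\pi$, and let $Z\sim P_\theta^n$. Suppose there are probability densities $q$ and $q_\theta$ such that, for all $\theta$ in the support of $\pi$,
\[
\phi_\theta\ge(1-\eta')q_\theta\qquad\text{and}\qquad n\,\chi^2(q_\theta\|q)\le I.
\]
Let $W_0:=\talg(\emptyset,S_0)$, where $S_0\sim q^{n-m}$ is independent of $\theta$. There are randomized request rules $U_\theta$ such that $W:=\talg(U_\theta(Z),Z)$ satisfies, for every measurable family of sets $E_\theta$ and every $\gamma>0$,
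\[
\Pr(W\in E_\theta)\le\delta+\gamma+\Pr(\Bin(n,\eta')>m)+\gamma^{-1}e^{\eps+I}\Pr(W_0\in E_\theta).
\]
\end{lemma}

\begin{proof}
Mark each point $z$ of $Z$ independently with probability $(1-\eta')q_\theta(z)/\phi_\theta(z)$. The number of unmarked points is $\Bin(n,\eta')$. Given $\theta$ and the marks, the marked points are independent with density $q_\theta$. If at least $n-m$ points are marked, retain the first $n-m$ of them and delete everything else. Otherwise request nothing.

In the first case the retained data $S$ have law $q_\theta^{n-m}$. Under this law, the likelihood ratio $\prod_{z\in S}q_\theta(z)/q(z)$ has mean $(1+\chi^2(q_\theta\|q))^{n-m}\le e^I$. It therefore exceeds $e^I/\gamma$ with probability at most $\gamma$. Outside that event, apply the unlearning inequality conditionally on $(\theta,Z,U)$, and then change the law of $S$ to $q^{n-m}$.
\end{proof}

The next construction clips a likelihood ratio, an idea used for missing data in~\cite{MVBWS24,VPHK26}.

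\begin{lemma}[Imitating a clean sample]\label{lem:clean}
Let $\|\theta\|\le\rho\le1/2$. There is a density $q_\theta$ with
\[
\phi_\theta\ge e^{-\rho(\sqrt{2\Lambda}+2)}q_\theta\qquad\text{and}\qquad n\,\chi^2(q_\theta\|\phi_0)\le2d\rho^2/\eta^2.
\]
\end{lemma}

\begin{proof}
Put $x:=\sqrt{2\Lambda}$, $b:=\rho x+\rho^2/2$, $f:=\min\{1,e^b\phi_\theta/\phi_0\}$ and $q_\theta:=f\phi_0/\E f(G)$. Write $\ip\theta G=-\|\theta\|g$, with $g$ standard normal. Since $1-e^{-y}\le y$, we have $0\le1-f(G)\le\rho(g-x)_+$. Also $\E(g-x)_+^2\le e^{-x^2/2}/2=e^{-\Lambda}/2$. Hence $\E f(G)\ge1-\rho\ge1/2$, and
\[
\chi^2(q_\theta\|\phi_0)=\frac{\operatorname{Var}f(G)}{(\E f(G))^2}\le2\rho^2e^{-\Lambda}.
\]
Now \eqref{eq:Lambda} gives the second claim. For the first, $\phi_\theta\ge e^{-b}(1-\rho)q_\theta\ge e^{-\rho(x+2)}q_\theta$.
\end{proof}

For the exact constant, the hard set of means is a random code.

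\begin{lemma}[A code with large overlap]\label{lem:code}
Fix $\gamma\in(0,1/4)$, and let $d,\eps\to\infty$ with $\eps=o(d^2)$. Put $\tau:=(1-2\gamma)(1-\gamma)\sqrt\Psi$. Eventually there is a finite set $V$ with $\ov(V)\ge e^{-(1-\gamma/2)\omega}$ such that no ball of radius $\tau$ contains more than a fraction $o(e^{-\eps})$ of $V$.
\end{lemma}

\begin{proof}
Put
\[
\kappa:=\min\{\eps,d\},\qquad J:=\lceil e^{\eps+\sqrt\kappa}\rceil,\qquad \rho:=\frac{(1-\gamma)\omega}{\sqrt{d(1-e^{-2\eps/d})}},\qquad s:=\rho e^{-\eps/d},
\]
so that $\tau=(1-2\gamma)s$. Let $V$ consist of $J$ independent uniform points of $B(0,\rho)$.

\emph{Balls.} Take a $\gamma s$-net of $B(0,\rho)$ of size at most $(3/\gamma)^de^\eps$. The intersection of any ball of radius $\tau$ with $B(0,\rho)$ lies in a ball of radius $(1-\gamma)s$ around a net point. The expected number of points of $V$ in the latter ball is at most $J(1-\gamma)^de^{-\eps}\le e^{-\gamma d/2}$ for large $d$. So it contains $j$ or more points with probability at most $e^{-\gamma dj/2}$. A union bound over the net succeeds for some $j=O_\gamma(1+\eps/d)=O_\gamma(\kappa)$. Fix such a $V$. Then $j/J=o(e^{-\eps})$, as required.

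\emph{Overlap.} Let $u$ be uniform on the unit sphere, and let $X:=\max_{v\in V}\ip{v/\|v\|}u_+$. Since $1-u_1^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law, $\Pr(u_1\ge x)\le(1-x^2)^{(d-1)/2}$ for $x\in[0,1]$. So $Y:=-\frac{d-1}2\log(1-X^2)$ satisfies $\Pr(Y\ge y)\le Je^{-y}$, and $\E Y\le1+\log J$. As $X$ is a concave increasing function of $Y$,
\[
w(V)\le\rho\sqrt d\,\E X\le\rho\sqrt{d\big(1-e^{-2(1+\log J)/(d-1)}\big)}\le(1-\gamma+o(1))\,\omega.
\]
The last step uses $1+\log J\sim\eps$ and $1-e^{-\lambda y}\le\lambda(1-e^{-y})$ for $\lambda\ge1$. Finally $\rho^2\lesssim\omega^2/\kappa=o(\omega)$, so Lemma~\ref{lem:overlap} gives the overlap bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\talg$ be an $(\eps,\delta)$-unlearner with risk $\alpha$. If $\ov(V)\ge1-\eta'$, then Lemma~\ref{lem:thin} applies to any prior on $V$, with $q_\theta=q=\min_{v\in V}\phi_v/\ov(V)$ and $I=0$.

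\textbf{Part (a).} The classical Gaussian minimax bound gives $\alpha\ge d/n$. For the other terms, put $\tau:=\sqrt{20\alpha}$, so that $\Pr(\|W-\theta\|\le\tau)\ge19/20$. Take $\eta'=\eta/20$ and $\gamma=1/20$. By Markov's inequality, the first three terms in Lemma~\ref{lem:thin} sum to at most $3/5$.

Let $k:=\min\{d,\lceil1+\eps\rceil\}$. Let $\pi$ be uniform on the centered ball $V$ of radius $\rho:=\eta/(40\sqrt k)$ in a $k$-dimensional subspace. Then $w(V)+\rho^2/2\le\eta/20$, so $\ov(V)\ge1-\eta'$. For $E_\theta=B(\theta,\tau)$, independence gives $\Pr(W_0\in E_\theta)\le(\tau/\rho)^k$. Therefore
\[
\tfrac{19}{20}\le\tfrac35+20e^\eps(\tau/\rho)^k,
\]
and $\alpha\gtrsim\eta^2e^{-2\eps/k}/k$. Either $k=d$ or $\eps/k\le1$, so this yields the second term of $\mathcal R$.

Next let $\pi$ be uniform on $B(0,\rho)\subset\R^d$, with $\rho:=\eta/(20(\sqrt{2\Lambda}+2))$. By Lemma~\ref{lem:clean}, we may take $q=\phi_0$ and $I=d$. Now $S_0$ is a clean sample from $P_0$, so $\E\|W_0\|^2\le\alpha$. If $\tau\ge\rho/8$, the third term of $\mathcal R$ follows at once.

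Otherwise let $E_\theta=B(\theta,\tau)$ when $\|\theta\|\ge\rho/4$, and let $E_\theta$ be empty when $\|\theta\|<\rho/4$. The latter case has probability at most $1/16$. The event $W_0\in E_\theta$ forces $\|W_0\|\ge\rho/8$, so
\[
\Pr(W_0\in E_\theta)\le\frac{64\alpha}{\rho^2}\Big(\frac\tau\rho\Big)^d\le4\Big(\frac\tau\rho\Big)^{d+2}.
\]
This use of the clean run to gain two powers is due to~\cite{RKL26}. We obtain
\[
\tfrac{19}{20}-\tfrac1{16}\le\tfrac35+80e^{\eps+d}(\tau/\rho)^{d+2},
\]
and hence $\alpha\gtrsim\rho^2e^{-2\eps/(d+2)}\gtrsim\eta^2e^{-2\eps/(d+2)}/\Lambda$.

\textbf{Parts (b) and (c).} In both cases $m\to\infty$. Fix $\gamma\in(0,1/4)$ and define $\eta'$ by $1-\eta'=e^{-(1-\gamma/2)\omega}$. Then $\eta-\eta'\ge\gamma\eta/4$, so Chebyshev's inequality gives $\Pr(\Bin(n,\eta')>m)\le16/(\gamma^2m)\to0$. Suppose that every ball of radius $\tau$ has $\pi$-mass $o(e^{-\eps-I})$. Then Lemma~\ref{lem:thin} with $E_\theta=B(\theta,\tau)$ yields
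\begin{equation}\label{eq:final}
\alpha\ge(1-\delta-\gamma-o(1))\,\tau^2.
\end{equation}
For (b), take $\pi$ uniform on the code of Lemma~\ref{lem:code}, with $I=0$ and the radius $\tau$ given there.

For (c), take $\pi$ uniform on $B(0,\rho)$, with $\rho:=(1-\gamma)\omega/(\sqrt{2\Lambda}+2)$ and $\tau:=(1-\gamma)\rho$. Lemma~\ref{lem:clean} gives $I=O(d/\Lambda)=o(d)$. Balls of radius $\tau$ have mass at most $(1-\gamma)^d=o(e^{-\eps-I})$.

In each case the claim follows from \eqref{eq:final} on letting $\gamma\to0$.
\end{proof}

\section{Conclusion}

We determined the minimax risk of unlearning a Gaussian mean up to universal constants, and found its exact asymptotics before the plateau. The threshold $\eps\approx d$ disappears because the means consistent with the retained data spread in few directions. An unlearner that reads the request can exploit this, whereas retraining and passive algorithms cannot.

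The gain depends on the model being accurate at the scale $\eta$. The densities $\phi_0(z)(1+\eta'\operatorname{sign}\ip vz)$, for unit vectors $v$, all dominate $(1-\eta')\phi_0$, and their means fill a sphere of radius $\eta'\sqrt{2/\pi}$. If these densities are admitted with $\eta'=\eta/20$, the thinning argument restores the $\Omega(\eta^2)$ lower bound for $\eps\le d$.

Three questions remain. The first is the constant on the plateau, where our bounds differ by a factor of two. The second is whether the $1/\eps$ improvement is attainable in polynomial time. The third is the analogue of \eqref{eq:rate} for regression and other parametric models, where the score function should play the role of $G$ in the width.

\appendix
\section*{Appendix}

\section{Additional Related Work}\label{app:related}

\paragraph{Statistical limits of unlearning.}
Huang and Canonne~\cite{HC23} give tight bounds for unlearning through differential privacy. Heinzler, Malihi and Sanyal~\cite{HMS26} observe that unlearning noise may be calibrated to the retained data, a freedom that our covers also use. Other recent work treats estimation with limited access to the retained data~\cite{XZL26}, Gaussian noise for sequences of requests~\cite{KX26}, and the effect of the request model on retraining~\cite{CC26}. A distribution that gives some mass to a good answer for every target is also the idea behind probabilistic representations in private learning~\cite{BNS13}.

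\paragraph{List decoding and missing data.}
When a fraction $\alpha$ of the sample is Gaussian and the rest is arbitrary, \cite{CCKL25} show that error $r$ takes a list of size $\exp(\Theta(\log^2(1/\alpha)/r^2))$, given enough samples. Their plausible means are constrained through $\int\max_v\phi_v$, and ours through $\int\min_v\phi_v$.

Under realizable contamination~\cite{MVBWS24,VPHK26,DKP26}, no region of space can be emptied. The retained data alone then give squared error of order $\omega^2/\Lambda$ when $m^2\ge nd$~\cite{VPHK26}. Under our requests the retained data alone give $\eta^2$. For $\Lambda\le d$, the rate \eqref{eq:rate} shows that a budget $\eps\asymp\Lambda$ is necessary and sufficient to close this gap.

\paragraph{Geometry.}
The upper bound in Lemma~\ref{lem:overlap} mirrors McMullen's inequality $\int\max_v\phi_v\le e^{w(V)}$ for the Wills functional; see~\cite{Mou23}. Deriving entropy bounds from Urysohn's inequality is classical, and gives packing numbers at most $(1+2\rho/r)^d$~\cite{MMP16,Liu21}. The weighted projection in Lemma~\ref{lem:sudakov} gives the exponential term $(1+\rho^2/r^2)^{d/2}$ for fractional covers. The factor $\sqrt{1-e^{-2\eps/d}}$ in Lemma~\ref{lem:code} is familiar from spherical codes and from information-constrained transport~\cite{BWO23}.

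\section{The Passive Baseline}\label{app:passive}

Call $\talg$ \emph{passive} if $\talg(U,Z)=\mathcal A(Z)$ does not depend on $U$. Unlearning through group privacy is passive. Part (i) below uses the staircase noise of~\cite{GV16,KSW25}. For large $\eps$ this noise is much more accurate than the private baseline used for comparison in~\cite{RKL26}.

\begin{proposition}\label{prop:passive}\leavevmode
\begin{enumerate}
\item[(i)] For mean estimation on the unit ball and $\eps\ge d+2$, a passive $\eps$-unlearner attains \eqref{eq:ball}.
\item[(ii)] For Gaussian data and $\delta\le e^{-\eps}/4$, every passive $(\eps,\delta)$-unlearner has risk $\Omega(\eta^2e^{-4\eps/d})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) An admissible request moves the sample mean by at most $r:=2\eta$. Put $\tau:=2re^{-\eps/(d+2)}\le r$. Release $\bar Z+X$, where $X$ has density proportional to $\exp(-\eps\lceil(\|x\|-\tau)_+/r\rceil)$. A shift of length at most $r$ changes this density by a factor of at most $e^\eps$, which proves unlearning. Comparing each shell with the central ball, and using $\tau+jr\le2^jr$, gives
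\[
\E\|X\|^2\le\tau^2\Big(1+\sum_{j\ge1}e^{-\eps j}(2^jr/\tau)^{d+2}\Big)=\tau^2\Big(1+\sum_{j\ge1}(2^{d+2}e^{-\eps})^{j-1}\Big)\le3\tau^2.
\]
The sample mean itself has squared error $O(1/n)$.

(ii) Let $\theta$ be uniform on $B(0,\rho)$, with $\rho:=\eta/20$. Given $\theta$, couple $Z\sim P_\theta^n$ and $Z'\sim P_0^n$ so that each pair of entries differs with probability at most $\rho$. Then $Z'$ is independent of $\theta$. With probability at least $19/20$ the datasets differ in at most $m$ positions, and deleting those positions leaves the same $S$. In that case $\mathcal A(Z)\approx_{\eps,\delta}\mathcal A(S)\approx_{\eps,\delta}\mathcal A(Z')$. If the risk is $\alpha$ and $\tau:=\sqrt{20\alpha}$, then
\[
\tfrac{19}{20}\le\Pr(\|\mathcal A(Z)-\theta\|\le\tau)\le\tfrac1{20}+(1+e^\eps)\delta+e^{2\eps}(\tau/\rho)^d.
\]
Since $(1+e^\eps)\delta\le1/2$, we conclude that $\tau\gtrsim\rho e^{-2\eps/d}$.
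\end{proof}

\end{document}
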